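# A Short Proof of the Privacy Guarantee of EANA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Embedding-aware noise addition (EANA) keeps gradients sparse by perturbing only their nonzero coordinates. Berlowitz et al. bounded the Rényi divergence between the final models that it produces on neighboring datasets under a linear loss. Their argument imports a closed form for the divergence of two Gaussians, uses its monotonicity in the number of noise terms, and compares the two orders of the datasets. This note proves the same bound from the definition by completing one square. In standardized coordinates, both orders satisfy the same elementary inequalities, and substituting these gives the theorem term by term. The proof covers every real Rényi order above one at which a finite guarantee exists.

## KEYWORDS

Rényi differential privacy, sparse gradients, data-dependent noise, Gaussian mechanism

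## 1 INTRODUCTION

A training example for an embedding model usually touches few parameters. The EANA algorithm of Berlowitz, Chen, Chien, Ning, Song and Xue [1] exploits this by leaving the other parameters free of noise. An observer of a single update therefore learns its support. An observer of the final model learns less, since a frequently updated coordinate has collected noise from many examples. The main theorem of [1], Theorem 3.1, quantifies this for a linear loss.

The obstacle is that an extra record changes the variance of the output as well as its mean. Rényi divergence is asymmetric for unequal variances, and [1] treats insertion and deletion of a record separately. However, the bound only requires the ratio of the two variances to be close to one, whichever is larger. We work with that ratio throughout.

The **key contributions** of this note are:

- A self-contained proof of [1, Theorem 3.1], with its constants, that has no case distinction, monotonicity lemma or imported divergence formula (Section 3.1).
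- An extension from integer orders $\alpha\le C_0$ to all real $1<\alpha<C_0+1$, at no extra cost. A separate short argument identifies the exact worst case (Remark 2).
- A repair of a slip in the original proof, which leaves the theorem's statement intact (Section 4).

**Related Work:** The closest work is [1], which contains the only earlier proof of the theorem that we know. We keep its first step, the reduction to independent Gaussian coordinates. The divergence between two Gaussians is classical; van Erven and Harremoës [8, Eqn (10)] record it and attribute it to Liese and Vajda. Our integral rederives that formula in convenient variables, and we claim no novelty for it.

Controlling data-dependent noise through a two-sided bound on the ratio of scales goes back to smooth sensitivity [6]. Papernot et al. [7, Appendix B.5] and Bun et al. [2] bound the Gaussian Rényi divergence in this way, and Hendrikx et al. [4] do so for the relative Gaussian mechanism. We borrow this viewpoint but use none of their bounds. The fact that unequal variances force infinite divergence at high orders is also known; see, for example, Fitzsimons [3, Section 7].

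## 2 BACKGROUND

**Rényi Differential Privacy:** Rényi differential privacy [5] compares the outputs on neighboring datasets using the following quantity.

**Definition 2.1 (Rényi divergence).** *For an order $\alpha>1$ and distributions $P,Q$ with positive densities $p,q$,*

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int\left(\frac pq\right)^{\alpha-1}p .$$

We use two general properties.

- *Additivity:* the divergence between two finite products of distributions is the sum of the divergences between their factors, because the integral factorizes.
- *Post-processing:* applying the same randomized map to $P$ and $Q$ cannot increase $D_\alpha$ [8, Theorem 1 and Example 2]. We need this only to allow random initialization. For a fixed initial model, an affine change of variables suffices.

**Neighboring Datasets:** As in the proof in [1], two datasets are *neighbors* if one is obtained from the other by inserting a single record $x_*$. Either may be the larger one. Remark 3 treats replacement of a record.

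## 3 EANA ON A LINEAR LOSS

Let $D=\{x_1,\dots,x_n\}$ consist of records $x_i\in\mathbb R^d$ with $\|x_i\|_2\le L$, and let superscripts denote coordinates. Write $C^j(D)$ for the number of indices $i$ with $x_i^j\ne0$, and $d(D)$ for the largest support size of a record. The loss is $\ell(w,x)=\langle w,x\rangle$, whose gradient in $w$ is $x$. Algorithm 1 is the one-pass procedure analyzed in [1, Section 3.1].

> **Algorithm 1** One pass of EANA on the linear loss
>
> **Require:** Dataset $D$, noise scale $\sigma>0$, learning rate $\eta>0$, and an initial model $w_0$ independent of the data and the noise.
>
> 1. **for** $i=1,\dots,n$ **do**
> 2. &emsp;For each $j$, draw an independent $\xi_i^j\sim\mathcal N(0,\sigma^2)$ if $x_i^j\neq0$, and set $\xi_i^j=0$ otherwise.
> 3. &emsp;$w_i\leftarrow w_{i-1}-\eta(x_i+\xi_i)$.
> 4. **end for**
> 5. **return** $\mathrm{EANA}(D)=w_n$.

### 3.1 Theoretical Analysis

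The following bound is stated in [1] for integer orders $\alpha\le C_0$.

**Theorem 3.1.** *Let $D,D'$ be neighbors with $C^j(D),C^j(D')\ge C_0$ for every $j\in[d]$ and $d(D),d(D')\le d_0$. For every real $\alpha$ with $1<\alpha<C_0+1$,*

$$D_\alpha(\mathrm{EANA}(D)\|\mathrm{EANA}(D'))\le\frac{\alpha L^2}{2(C_0+1-\alpha)\sigma^2}+\frac{d_0}2\ln\left(1+\frac1{C_0}\right)+\frac{d_0}{2(\alpha-1)}\ln\frac{C_0+1}{C_0+1-\alpha}.\tag{1}$$

**Proof of Theorem 3.1.** Put $\lambda=\alpha-1\in(0,C_0)$. The output is $w_0-\eta\sum_i(x_i+\xi_i)$, and the sum has independent coordinates with laws $\mathcal N(\sum_i x_i^j,\,C^j(D)\sigma^2)$. By post-processing and additivity, it suffices to add up the divergences $D_\alpha^j$ between these coordinate laws under $D$ and $D'$. They vanish outside the support of $x_*$.

Fix $j$ in that support, and let $p$ and $q$ be the two densities, with means $\mu_p,\mu_q$ and standard deviations $s_p,s_q$. Set

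$$r=\frac{s_p}{s_q},\qquad h=\frac{\mu_p-\mu_q}{s_q},\qquad \kappa=\alpha-\lambda r^2 .$$

The two counts are at least $C_0$ and differ by one. So, whichever is larger,

$$r^{\pm2}\le1+\frac1{C_0},\qquad h^2\le\frac{(x_*^j)^2}{C_0\sigma^2},\qquad \kappa\ge1-\frac\lambda{C_0}>0.\tag{2}$$

At the point $\mu_p+s_pz$ we have $p/q=r^{-1}e^{((rz+h)^2-z^2)/2}$, and $z$ is standard normal under $p$. Completing the square,

$$\lambda(rz+h)^2-\alpha z^2=\frac{\alpha\lambda h^2}{\kappa}-\kappa\left(z-\frac{\lambda rh}\kappa\right)^2,$$

so

$$\int\left(\frac pq\right)^\lambda p=r^{-\lambda}\int e^{(\lambda(rz+h)^2-\alpha z^2)/2}\frac{dz}{\sqrt{2\pi}}=e^{\alpha\lambda h^2/(2\kappa)}\,r^{-\lambda}\,\kappa^{-1/2}.\tag{3}$$

Take logarithms, divide by $\lambda$, and substitute (2):

$$\begin{aligned}D_\alpha^j&=\frac{\alpha h^2}{2\kappa}+\frac12\ln\frac1{r^2}+\frac1{2\lambda}\ln\frac1\kappa\\&\le\frac{\alpha(x_*^j)^2}{2(C_0-\lambda)\sigma^2}+\frac12\ln\left(1+\frac1{C_0}\right)+\frac1{2\lambda}\ln\frac{C_0}{C_0-\lambda}.\end{aligned}\tag{4}$$

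There are at most $d_0$ such coordinates, and $\sum_j(x_*^j)^2\le L^2$. Summing gives (1), even with $C_0$ in place of $C_0+1$ in the last numerator. □

The proof is complete, and it does not depend on the remarks below.

**Remark 1:** The bounds (2) use $C_0$ only as a lower bound on the two counts in coordinate $j$. Thus (4) also holds with $c_j=\min\{C^j(D),C^j(D')\}$ in place of $C_0$, whenever $1<\alpha<c_j+1$. This gives the per-coordinate and per-instance guarantees [1, Eqns (8) and (9)].

**Remark 2:** What is the exact worst case? The two logarithms in the first line of (4) sum to $V(r^2)/2$, where $V(t)=-\ln t-\lambda^{-1}\ln(\alpha-\lambda t)$. Put $\rho=1+1/C_0$. For $1\le t\le\rho$ we have $\alpha t-\lambda\ge1\ge\alpha-\lambda t>0$, so

$$0\le\frac{d}{dt}V(1/t)=\frac{\alpha(t-1)}{t(\alpha t-\lambda)}\le\frac{\alpha(t-1)}{t(\alpha-\lambda t)}=V'(t).$$

Integrating from $1$ gives $0\le V(1/t)\le V(t)\le V(\rho)$. Hence $V(r^2)\le V(\rho)$, and the right side of (1) can be replaced by

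$$\frac{\alpha L^2}{2(C_0+1-\alpha)\sigma^2}-\frac{d_0}2\ln\left(1+\frac1{C_0}\right)+\frac{d_0}{2(\alpha-1)}\ln\frac{C_0}{C_0+1-\alpha}.\tag{5}$$

The middle term has changed sign.

The value (5) is attained for all integers $C_0\ge1$ and $1\le d_0\le d$. Let $D'$ consist of $C_0$ nonzero multiples of each standard basis vector, all of norm at most $L$. Form $D$ by inserting a record of norm $L$ with exactly $d_0$ nonzero coordinates. On its support, $r^2=\rho$ and $h^2=(x_*^j)^2/(C_0\sigma^2)$, so for fixed $w_0$ the divergence equals (5). For the same pair and $\alpha\ge C_0+1$, we have $\kappa\le0$ and the integral in (3) diverges. The range of orders therefore cannot be extended upward.

**Remark 3:** The insertion convention is necessary for (1). Take $d=d_0=1$, $\alpha=C_0=2$ and $L=\sigma=1$, and replace the record $1$ by $-1$ in a dataset of two nonzero records. Then $r=\kappa=1$ and $h^2=2$. For fixed $w_0$ the divergence is $2$, whereas (1) would give $1+\frac12\ln\frac92<2$.

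When $x\in D$ is replaced by $x'\in D'$, our proof gives (1) with $2L$ in place of $L$. Indeed, (2)–(4) hold in every coordinate with $x_*=x-x'$, which has norm at most $2L$. The term $\ln(1/r^2)$ is positive only when $r<1$, which requires $j$ to lie in the support of $x'$. The term $\ln(1/\kappa)$ is positive only when $r>1$, which requires $j$ to lie in the support of $x$. Each is therefore charged at most $d_0$ times.

## 4 EVALUATION

**Proof Steps:** Both proofs begin by reducing to coordinates and end by summing over the support of $x_*$. Table 1 compares the work in between.

**Table 1: Steps in the two proofs.**

| Step | Proof in [1] | Section 3.1 |
|---|---|---|
| Gaussian integral | Imported from [8] | Proved by one completed square |
| Passing from $C^j$ to $C_0$ | Monotonicity of a compound expression, stated without proof | Substitution of (2) |
| Opposite order of the datasets | A second formula, compared with the first | No separate step |
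| Reaching the three terms of (1) | Regrouping of logarithms | They are the three factors in (3) |

**Correctness:** The formula in [8] for $D_\alpha(\mathcal N(\mu_0,\sigma_0^2)\|\mathcal N(\mu_1,\sigma_1^2))$ involves $(1-\alpha)\sigma_0^2+\alpha\sigma_1^2$. In [1] these two weights are interchanged, so Eqns (3) and (7) there are not the true divergences. For instance, at $\alpha=C^j=2$ the right side of their Eqn (7) tends to $-\frac12\ln3<0$ as $x_*^j\to0$. Following that route with the correct formulas requires redoing the monotonicity and comparison steps. Section 3.1 avoids both and confirms the theorem.

**Strength of the Bound:** The simplification loses nothing, since (4) already sums to slightly less than (1). The optional refinement in Remark 2 can be considerably smaller. For $L=\sigma=1$, $d_0=\alpha=10$ and $C_0=100$, the bound (1) is about $0.163$, while the exact worst case (5) is about $0.058$.

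## 5 CONCLUSION

The privacy guarantee of EANA follows from one Gaussian integral and the fact that neighboring counts have ratio at most $1+1/C_0$ in either order. This yields the bound of [1] for all real orders $1<\alpha<C_0+1$. Like the original result, it concerns the final model under a linear loss and requires a lower bound on the coordinate counts.
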